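\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{The Price of Fitting in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex Lipschitz problems on the unit ball of a Hilbert space can be learned from $n$ examples at rate $n^{-1/2}$, yet every empirical risk minimizer may overfit. Stability arguments show that training to accuracy $\varepsilon$ can be done safely when $\varepsilon\gg1/n$, whereas the known counterexamples require $\varepsilon\lesssim n^{-3/2}$.

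We close this gap. The smallest worst-case excess risk of a rule that trains to accuracy $\varepsilon$ is of order $n^{-1/2}+\min\{1,1/(\varepsilon n)\}$, with no logarithmic loss. It follows that the stability terms $1/(\lambda n)$ for Tikhonov regularization and $\eta T/n$ for projected gradient descent are sharp on a bounded domain, already in polynomial dimension. We also determine the exponents of the trade-off in every separable infinite-dimensional Banach space.

Finally, we show that the worst case is confined to exceptional sample sizes. After averaging over the sizes between $n$ and $2n$, the exact order becomes $n^{-1/2}+\min\{1,\varepsilon^{-1/2}n^{-3/4}\}$, and Tikhonov regularization attains it.
\end{abstract}

\section{Introduction}

Stochastic convex optimization is a basic model of learning without uniform convergence. A learner observes $n$ independent convex Lipschitz losses and seeks a point of the unit ball with small expected loss. In a Hilbert space, empirical risk minimization can fail, while a quadratic penalty of weight $\lambda$ gives excess risk $O(\lambda+1/(\lambda n))$ (Bousquet \& Elisseeff, 2002; Shalev-Shwartz et al., 2010). Early stopping plays a similar role: $T$ steps of gradient descent with step size $\eta$ give excess risk $O(\eta\sqrt T+1/(\eta T)+\eta T/n)$ (Bassily et al., 2020).

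The terms $1/(\lambda n)$ and $\eta T/n$ predict that fitting the sample too accurately is harmful. However, they come from upper bounds on stability, and it has remained open whether they describe the actual risk on a bounded domain. Burla and Livni (2026) proved that all minimizers of accuracy about $n^{-3/2}$ can overfit, and obtained the lower bound $\Omega(\sqrt{\eta T/n^{3/2}})$ for gradient descent. Thus the training time $\eta T$ at which overtraining can produce a constant error was located only between $n$ and $n^{3/2}$.

In this work we determine the least excess risk compatible with a prescribed training accuracy. We call it the \emph{price of fitting}. Our lower bound holds simultaneously for all points that fit the sample, so it does not require following the trajectory of any algorithm. Table~\ref{tab} summarizes the consequences.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
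\begin{tabularx}{\textwidth}{XXX}
\hline
\textbf{Quantity}&\textbf{Previously known}&\textbf{This paper}\\
\hline
Accuracy that can force constant excess risk&Between $n^{-3/2}$ and $n^{-1}$&$\Theta(n^{-1})$\\
Price of accuracy $\varepsilon$&$O(n^{-1/2}+1/(\varepsilon n))$&Matching lower bound\\
Tikhonov regularization&$O(\lambda+1/(\lambda n))$&Matching lower bound\\
Overtraining term of gradient descent&Between $\sqrt{\eta T/n^{3/2}}$ and $\eta T/n$&$\Theta(\eta T/n)$\\
Tikhonov regularization, averaged over sample sizes&$O(\lambda+1/(\lambda n))$&$\Theta(\lambda+\lambda^{-1/2}n^{-3/4})$\\
\hline
\end{tabularx}
\caption{Dimension-free worst-case bounds on the unit ball of a Hilbert space. All risks are truncated at a constant.}
\label{tab}
\end{table}

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We construct a convex problem in which a weighted sum of the training and population risks is bounded below at every point of the space (Theorem~\ref{ineq}).
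\item We determine the price of fitting up to constants in Hilbert spaces and in $L_s$ for $1<s<\infty$. We determine its exponents in every separable infinite-dimensional Banach space (Theorem~\ref{main}).
\item We deduce the exact worst-case order of the risk of Tikhonov regularization and of projected gradient descent, for all values of their parameters (Corollaries~\ref{tik} and~\ref{gd}).
\item We prove a bound that improves on uniform stability on average over the sample size, together with a matching lower bound (Theorem~\ref{avg}).
\end{enumerate}

Our hard problems are nonsmooth, and in the Euclidean case the main one uses dimension $O(n^3\log n)$. The problems of Burla and Livni have dimension linear in $n$, and we do not improve their bounds under that additional restriction. As far as we know, the lower bounds below are the first to match the two stability terms on a bounded domain over their whole range, in any dimension.

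Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:def} fixes the setting. Section~\ref{sec:up} proves the upper bound. Sections~\ref{sec:feat} and~\ref{sec:low} contain the main construction and the lower bound, which Section~\ref{sec:alg} applies to algorithms. Section~\ref{sec:avg} treats varying sample sizes, and Section~\ref{sec:ex} gives an example. Sections~\ref{sec:ins} and~\ref{sec:conc} discuss implications and open questions.

\section{Related Work}\label{sec:rel}

Shalev-Shwartz et al.\ (2010) showed that empirical risk minimization can fail in a learnable convex problem. Feldman (2016) obtained an overfitting minimizer in dimension linear in $n$, using an exponentially large family of codewords that are penalized by different examples. Our losses follow this general pattern. Carmon, Livni and Yehudayoff (2024) gave nearly matching upper bounds on the sample complexity of arbitrary empirical minimizers in terms of the dimension.

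For gradient descent, Amir, Koren and Livni (2021) proved that the terms $\eta\sqrt T$ and $1/(\eta T)$ are necessary. The dimension needed for such results was reduced by Schliserman, Sherman and Koren (2025) and by Livni (2024). Zhang, Teng and Zhang (2023) obtained a lower bound of order $\eta T/n$ for unconstrained smooth problems. There the iterates are free to travel far from the optimum, a mechanism that a bounded domain excludes.

The closest work is that of Burla and Livni (2026), described above. They record the sample in a linear part of the loss and couple this record to a codeword that overfits. We use that idea in Proposition~\ref{avglow}. Changing one example in such a record changes the empirical risk by about $n^{-3/2}$. Our main construction differs in that it raises this change to order $1/n$.

In Banach spaces, the usual upper bounds rest on uniformly convex regularizers (Srebro, Sridharan \& Tewari, 2011). We instead average minimizers of subsamples, which is a form of bagging (Breiman, 1996). The stability of bagging was studied by Soloff, Barber and Willett (2024), and Montasser (2026) used bagged empirical minimizers for robust classification, where uniform convergence also fails. Here we must control the training accuracy as well as the risk.

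\section{From Empirical Minimizers to the Price of Fitting}\label{sec:def}

This section defines the quantity under study and collects the standard facts that we need.

Throughout, $X$ is a separable real Banach space with closed unit ball $B$. A \emph{loss} is a convex $1$-Lipschitz function $f:X\to\R$. By the Hahn--Banach theorem, at each point a loss has an affine minorant that touches it there and whose linear part has norm at most one. A \emph{problem} is the law of a random loss $f$ with $\E|f(0)|<\infty$, where the set of losses carries the $\sigma$-algebra generated by point evaluations. Given independent copies $f_1,f_2,\dots$, put
\[
F=\E f,\qquad F^*=\inf_BF,\qquad F_n=\frac1n\sum_{i=1}^nf_i,\qquad \Delta_n(w)=F_n(w)-\inf_BF_n .
\]
The \emph{excess risk} of $w\in B$ is $F(w)-F^*\in[0,2]$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

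\begin{definition}
A \textbf{rule} is a measurable, possibly randomized, map from samples $(f_1,\dots,f_n)$ to points $\widehat w\in B$. For $\varepsilon>0$, it is \textbf{$\varepsilon$-fitting} if, for every sample, $\Delta_n(\widehat w)\le\varepsilon$ in expectation over its internal randomness. The \textbf{price of fitting} is
\[
\mathcal P_X(n,\varepsilon)=\inf_{\varepsilon\text{-fitting rules}}\ \sup_{\text{problems}}\ \big(\E F(\widehat w)-F^*\big).
\]
\end{definition}

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and set
\[
R_k=\sup\Big\{\E\Big\|\frac1k\sum_{i=1}^k\sigma_ig_i\Big\|:\ g_i\in X^*,\ \|g_i\|\le1\Big\}.
\]
The dual $X^*$ has \emph{type} $r\in[1,2]$ with constant $\tau\ge1$ if $\E\|\sum\sigma_ig_i\|\le\tau(\sum\|g_i\|^r)^{1/r}$ for all finite families. In that case $R_k\le\tau k^{1/r-1}$. Let $p(X)$ be the supremum of the types of $X^*$. A Hilbert space has $p(X)=2$ and $R_k\le k^{-1/2}$. We always write $q$ for the exponent conjugate to $p$.

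\begin{proposition}\label{quot}
Let $X$ be infinite-dimensional and $p=p(X)$. For every $m$ there is a linear map $Q:X\to\ell_q^m$ with $\|Q\|\le1$ such that the closure of $Q(B)$ contains the ball of radius $1/2$ about the origin.
\end{proposition}

\begin{proof}
The theorem of Maurey and Pisier (1976) states that an infinite-dimensional Banach space whose supremal type is $p$ contains almost isometric copies of every $\ell_p^m$. Hence there is a linear $V:\ell_p^m\to X^*$ with $\|y\|/2\le\|Vy\|\le\|y\|$. Define $Q$ by $\langle y,Qx\rangle=(Vy)(x)$. The support function of $Q(B)$ is $y\mapsto\|Vy\|$, and both claims follow by separation.
\end{proof}

The next bound is classical (see Nemirovski \& Yudin, 1983). We include the proof because we use one family of problems for several sample sizes.

\begin{proposition}\label{lin}
Let $X$ be infinite-dimensional, $p=p(X)$ and $n\ge1$. There is a finite family of problems on which every rule using at most $n$ examples has expected excess risk at least $n^{-1/q}/16$, on average over the family.
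\end{proposition}

\begin{proof}
Take $Q$ as above with $m=16n$. For $\sigma\in\{-1,1\}^m$, let the loss be $x\mapsto-\sigma_i(Qx)_i$ with $i$ uniform. Then $F(x)=-\langle\sigma,Qx\rangle/m$ and $F^*\le-m^{-1/q}/2$. Let $\sigma$ be uniform. Given the sampled indices, their signs and the randomness of the rule, the remaining signs have mean zero. H\"older's inequality therefore gives $\E F(\widehat w)\ge-n^{1/p}/m\ge-m^{-1/q}/4$. The average excess risk is at least $m^{-1/q}/4\ge n^{-1/q}/16$.
\end{proof}

\section{Accurate Fitting by Averaging}\label{sec:up}

We first exhibit rules that trade training accuracy for risk in any norm. They delete $k$ examples in all possible ways, minimize on the remaining examples, and average the results. A bar with subscript $I$ denotes an average over the index set $I$, and $[M]=\{1,\dots,M\}$.

\begin{proposition}\label{swap}
Let $\ell_1,\dots,\ell_M$ be affine functions on $X$ whose linear parts have norm at most one. Let $I$ be a uniform $k$-subset of $[M]$, where $1\le k\le M/2$, and let $v_I\in B$ depend arbitrarily on $I$. Then
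\[
\E\,\bar\ell_I(v_I)\le\E\,\bar\ell_{I^c}(v_I)+2R_k .
\]
\end{proposition}

\begin{proof}
Let $g_i$ be the linear part of $\ell_i$. The constant terms cancel in expectation, so it suffices to bound $\E\|\bar g_I-\bar g_{I^c}\|$. Let $I$ and $I'$ consist of the first $k$ and the next $k$ entries of a uniform permutation $\pi$. Then $\E[\bar g_{I'}\mid I]=\bar g_{I^c}$. Moreover, exchanging $\pi(i)$ and $\pi(k+i)$ preserves the law of $\pi$. Thus
\[
\E\|\bar g_I-\bar g_{I^c}\|\le\E\|\bar g_I-\bar g_{I'}\|
=\E\Big\|\frac1k\sum_{i=1}^k\sigma_i(g_{\pi(i)}-g_{\pi(k+i)})\Big\|\le2R_k.\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
For every integer $0\le k<n/2$ and every $\delta>0$ there is a deterministic rule such that, for every sample and every problem respectively,
\begin{align}
\Delta_n(\widehat w)&\le 2kR_k/n+\delta,\label{train}\\
\E F(\widehat w)&\le\E\inf_BF_{n-k}+2R_{k+1}+\delta\le F^*+2R_{k+1}+\delta.\label{test}
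\end{align}
Here $kR_k=0$ when $k=0$.
\end{theorem}

\begin{proof}
Fix a dense sequence in $B$. For an index set $U$, let $w_U$ be its first element with $\bar f_U(w_U)<\inf_B\bar f_U+\delta$. Define $\widehat w=\E_Iw_{I^c}$, where $I$ is a uniform $k$-subset of $[n]$.

Inequality \eqref{train} is immediate for $k=0$. Otherwise, let $\ell_i$ be an affine minorant of $f_i$ touching it at $\widehat w$. Since $\bar\ell_{[n]}=\frac kn\bar\ell_I+(1-\frac kn)\bar\ell_{I^c}$, Proposition~\ref{swap} gives
\[
F_n(\widehat w)=\E_I\bar\ell_{[n]}(w_{I^c})\le\E_I\bar\ell_{I^c}(w_{I^c})+\frac{2kR_k}n
\le\E_I\inf_B\bar f_{I^c}+\delta+\frac{2kR_k}n .
\]
As $\E_I\inf_B\bar f_{I^c}\le\inf_BF_n$, this proves \eqref{train}.

Next fix $n+1$ losses, and let $u_i$ be the output of the rule when $f_i$ is omitted. If $I$ is now a uniform $(k+1)$-subset of $[n+1]$, then $u_i=\E_I[w_{I^c}\mid i\in I]$. Let $\ell_i$ be an affine minorant of $f_i$ touching it at $u_i$. These minorants do not depend on $I$, and $2(k+1)\le n+1$. Hence
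\[
\frac1{n+1}\sum_{i=1}^{n+1}f_i(u_i)=\E_I\bar\ell_I(w_{I^c})\le\E_I\inf_B\bar f_{I^c}+\delta+2R_{k+1}.
\]
For independent losses, $f_i$ is independent of $u_i$. Taking expectations proves \eqref{test}.
\end{proof}

Apply \eqref{test} with $2n-1$ examples and $k=n-1$, and let $\delta\to0$. This gives an inequality that we need in Section~\ref{sec:avg}:
\begin{equation}\label{value}
F^*\le\E\inf_BF_n+2R_n .
\end{equation}

\section{A Feature Map for Samples}\label{sec:feat}

We now turn to the main construction. Each possible sample $J$ receives a unit vector $\Phi(J)$, and an example $z$ charges the distance to the convex hull of the vectors whose samples contain $z$. The true sample $S$ is fitted exactly by $\Phi(S)$.

The difficulty comes from convexity. A mixture of many vectors $\Phi(J)$ might fit $S$ almost as well and still generalize. We exclude all mixtures at once by means of linear functionals whose values on the features are known exactly.

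In this section, $1<p\le2$, $n\ge1$, and $K\ge1$ is a real parameter. Put $N=50n^2$ and $\kappa=K^{1/p}/6$, and let $\mathcal J$ be the family of $n$-subsets of $[N]$.

\begin{theorem}\label{feature}
There are a space $Y$, isometric to some $\ell_q^m$, and a map $\Phi$ from $\mathcal J$ to its unit sphere with the following properties, where $C_z=\conv\{\Phi(J):z\in J\in\mathcal J\}$.

$\mathrm{(i)}$ Whenever $z\in S\in\mathcal J$, there is $g_{z,S}\in Y^*$ with $\|g_{z,S}\|\le1$ and
\begin{equation}\label{kernel}
g_{z,S}(\Phi(J))=\kappa\,\frac{\one[z\notin J]}{K+|S\setminus J|}\qquad(J\in\mathcal J).
\end{equation}

$\mathrm{(ii)}$ There are $x^\circ\in Y$ with $\|x^\circ\|\le1$ and points $x_z\in C_z$ such that $\|x_z-x^\circ\|\le2n^{-1/q}$ for every $z\in[N]$.
\end{theorem}

\begin{proof}
Splitting the integral at $1/K$ gives
\[
\beta:=\int_0^1t^{-1/q}(1-t)^{K-1}\,dt\le pK^{-1/p}+K^{1/q}K^{-1}\le3K^{-1/p}.
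\]
Thus $\kappa\beta\le1/2$. Let $\mu$ be the probability measure on $(0,1)$ with density $\beta^{-1}t^{-1/q}(1-t)^{K-1}$. For $A\subseteq[N]$ with $|A|\le n$, put
\[
\pi_t(A)=t^{|A|}(1-t)^{n-|A|},\qquad \nu(A)=\int\pi_t(A)\,d\mu(t)>0 .
\]
Let $Y$ be the space of real functions on these sets, with $\|x\|^q=\sum_A\nu(A)|x(A)|^q$, and define
\[
\Phi(J)(A)=\one[A\subseteq J].
\]
On the subsets of any $J\in\mathcal J$, the weights $\pi_t$ form the law of the random set that keeps each element independently with probability $t$. In particular $\sum_{A\subseteq J}\nu(A)=1$, so $\|\Phi(J)\|=1$.

$\mathrm{(i)}$ Define
\[
g_{z,S}(x)=\kappa\beta\int t^{1/q}\sum_{A\subseteq S}\pi_t(A)\Big(1-\frac{\one[z\in A]}t\Big)x(A)\,d\mu(t).
\]
Since $p/q=p-1$, for every $t$ we have
\[
t^{p/q}\sum_{A\subseteq S}\pi_t(A)\Big|1-\frac{\one[z\in A]}t\Big|^p=t^{p-1}(1-t)+(1-t)^p\le2 .
\]
H\"older's inequality for the measure $\pi_t(A)\,d\mu(t)$ yields $\|g_{z,S}\|\le2^{1/p}\kappa\beta\le1$.

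Let $j=|S\setminus J|$. The random subset of $S$ is contained in $J$ with probability $(1-t)^j$. It is contained in $J$ and contains $z$ with probability $\one[z\in J]\,t(1-t)^j$. Consequently,
\[
g_{z,S}(\Phi(J))=\kappa\,\one[z\notin J]\int_0^1(1-t)^{K+j-1}\,dt,
\]
which is \eqref{kernel}.

$\mathrm{(ii)}$ Let $x^\circ(A)=\one[A=\varnothing]$, so that $\|x^\circ\|\le1$. Let $x_z$ be the uniform average of $\Phi(J)$ over $J\ni z$. Then $x_z(\varnothing)=x_z(\{z\})=1$ and $\sum_A\nu(A)x_z(A)=1$. Every other set $A$ has an element different from $z$, so $0\le x_z(A)\le(n-1)/(N-1)\le1/n$. Also $\nu(\{z\})\le1/n$, because the $n$ singletons of any $J$ have equal weights. As $q\ge2$,
\[
\|x_z-x^\circ\|^q\le n^{-1}+n^{-(q-1)}\le2/n.\qedhere
\]
\end{proof}

Integrating a centered biased coin over all noise levels, with an integrable singularity at zero, is a device also used by Ivanisvili, van Handel and Volberg (2020) for inequalities on the discrete cube. Here it handles all values of $|S\setminus J|$ together without a logarithmic loss.

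\begin{theorem}[Training--population inequality]\label{ineq}
Consider the problem on $Y$ whose loss is $h_z=\dist(\cdot,C_z)$, with $z$ uniform in $[N]$. Then $F^*\le2n^{-1/q}$. With probability at least $0.99$, we have $\inf_BF_n=0$ and
\begin{equation}\label{key}
nF_n(w)+3KF(w)\ge\frac{K^{1/p}}{12}\qquad\text{for every }w\in Y.
\end{equation}
\end{theorem}

\begin{proof}
Each $h_z$ is convex and $1$-Lipschitz, and the bound on $F^*$ follows from Theorem~\ref{feature}(ii). With probability at least $1-n^2/(2N)=0.99$, the sampled points are distinct. Assume this, and let $S\in\mathcal J$ be their set. Then $F_n(\Phi(S))=0$.

Let $D=\conv\Phi(\mathcal J)$ and first take $u\in D$. Write $u=\E_J\Phi(J)$ for a random $J\in\mathcal J$, and put $j=|S\setminus J|$. For $z\in S$ let $S_z=S$. For $z\notin S$, obtain $S_z$ from $S$ by replacing one element by $z$. The functional $g_{z,S_z}$ vanishes on $C_z$, so
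\begin{equation}\label{cert}
h_z(u)\ge g_{z,S_z}(u).
\end{equation}
Exactly $j$ elements of $S$ lie outside $J$. Therefore \eqref{kernel} gives
\[
\sum_{z\in S}g_{z,S_z}(u)=\kappa\,\E_J\frac j{K+j}.
\]
For every $z$ we have $K+|S_z\setminus J|\le K+j+1\le2(K+j)$. Hence
\[
\frac1N\sum_{z\in[N]}g_{z,S_z}(u)\ge\kappa\,\E_J\frac{1-n/N}{2(K+j)}\ge\frac\kappa3\,\E_J\frac1{K+j}.
\]
Since $j/(K+j)+K/(K+j)=1$, we conclude that
\begin{equation}\label{sum}
\sum_{z\in S}g_{z,S_z}(u)+\frac{3K}N\sum_{z\in[N]}g_{z,S_z}(u)\ge\kappa .
\end{equation}
By \eqref{cert}, $nF_n(u)+3KF(u)\ge\kappa$.

For general $w\in Y$, let $u$ be a nearest point of $D$. Since $C_z\subseteq D$, we have $\|w-u\|\le h_z(w)$ and thus $h_z(u)\le2h_z(w)$ for every $z$. This proves \eqref{key}.
\end{proof}

\paragraph{Interpretation.} A mixture of samples that differ from $S$ in more than $K$ places has training risk at least of order $K^{1/p}/n$. A mixture of samples that differ from $S$ in at most $K$ places has population risk at least of order $K^{-1/q}$. These are the same two quantities that appear in Theorem~\ref{upper} when $K$ examples are deleted.

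\section{The Price of Fitting in Banach Spaces}\label{sec:low}

We next transfer the construction to arbitrary Banach spaces and to Euclidean spaces of polynomial dimension. For the latter we use the lemma of Johnson and Lindenstrauss (1984) in its inner-product form. If $\mathcal V$ is a finite subset of the unit ball of a Hilbert space, $0<\delta<1$ and $d\ge C\delta^{-2}\log(2|\mathcal V|)$, then some linear map $L$ into $\R^d$ satisfies $|\langle Lx,Ly\rangle-\langle x,y\rangle|\le\delta$ for all $x,y\in\mathcal V$.

\begin{theorem}\label{lower}
Let $n\ge1$, $\varepsilon>0$ and $c_0=1/30000$. Assume one of the following:

$\mathrm{(a)}$ $X$ is infinite-dimensional and $p=p(X)>1$;

$\mathrm{(b)}$ $X$ is Euclidean of dimension $d\ge Cn^3\log(2n)$, and $p=2$.

\noindent Then there is a finitely supported problem such that, with probability at least $0.99$, every $w\in B$ with $\Delta_n(w)\le\varepsilon$ satisfies
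\begin{equation}\label{low}
F(w)-F^*\ge c_0\min\{1,(\varepsilon n)^{1-p}\}-2n^{-1/q}.
\end{equation}
On this problem, the expected excess risk of every $\varepsilon$-fitting rule satisfies the same lower bound.
\end{theorem}

\begin{proof}
Put $K=\max\{1,(96\varepsilon n)^p\}$, so that
\begin{equation}\label{choice}
\varepsilon n\le\frac{K^{1/p}}{96},\qquad 0.99\,\frac{K^{-1/q}}{288}\ge c_0\min\{1,(\varepsilon n)^{1-p}\}.
\end{equation}
If $K>n$, the right side of \eqref{low} is negative, so we may assume $K\le n$. We claim that there is a problem on $X$ with nonnegative losses and $F^*\le2n^{-1/q}$ such that, with probability at least $0.99$,
\begin{equation}\label{claim}
n\Delta_n(w)+3KF(w)\ge K^{1/p}/48\qquad(w\in B).
\end{equation}
On this event, $\Delta_n(w)\le\varepsilon$ implies $F(w)\ge K^{-1/q}/288$. Since \eqref{claim} is linear in $\Delta_n(w)$ and $F(w)$, the implication also holds in expectation over the randomness of a rule. Both assertions then follow from \eqref{choice} and $F\ge0$.

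In case (a), take $Q:X\to Y$ from Proposition~\ref{quot} and use the losses $x\mapsto\frac12h_z(2Qx)$. The closure of $2Q(B)$ contains $x^\circ$ and every $\Phi(S)$. Thus $F^*\le n^{-1/q}$, and $\inf_BF_n=0$ when the sampled points are distinct. Inequality \eqref{key} gives \eqref{claim}.

In case (b), identify $Y^*$ with the Hilbert space $Y$. Let $\mathcal V$ consist of all $\Phi(J)$, all $g_{z,S}$, the point $x^\circ$, and the normalized differences $x_z-x^\circ$. Then $\log(2|\mathcal V|)\le Cn\log(2n)$. Choose $L$ with $\delta=1/(96n)$, and put $\Pi=L/\sqrt2$, so that $\Pi\mathcal V\subseteq B$. Use the losses $h'_z=\dist(\cdot,\Pi C_z)$. We have $F(\Pi x^\circ)\le2n^{-1/2}$, and $F_n(\Pi\Phi(S))=0$ when the sampled points form a set $S\in\mathcal J$.

For $u\in D$, $v\in C_z$ and $g=g_{z,S_z}$,
\[
\|\Pi u-\Pi v\|\ge\langle\Pi g,\Pi u-\Pi v\rangle\ge\tfrac12\big(g(u)-2\delta\big).
\]
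Therefore $h'_z(\Pi u)\ge g(u)/2-\delta$, and \eqref{sum} yields
\[
nF_n(\Pi u)+3KF(\Pi u)\ge\frac\kappa2-(n+3K)\delta\ge\frac\kappa2-\frac1{24}\ge\frac\kappa4 .
\]
Passing from an arbitrary $w$ to a nearest point of $\Pi D$ loses a factor of two, as before. Since $\kappa/8=K^{1/2}/48$, the claim follows.
\end{proof}

For $r\in[1,2]$, write
\[
\rho_r(n,\varepsilon)=n^{1/r-1}+\min\{1,(\varepsilon n)^{1-r}\}.
\]

\begin{theorem}[Price of fitting]\label{main}
Let $X$ be infinite-dimensional, and suppose that $X^*$ has type $r$ with constant $\tau$. For all $n\ge1$ and $\varepsilon>0$,
\[
c\,\rho_{p(X)}(n,\varepsilon)\le\mathcal P_X(n,\varepsilon)\le8\tau^2\rho_r(n,\varepsilon).
\]
In particular, in a Hilbert space,
\[
\mathcal P_X(n,\varepsilon)\asymp\frac1{\sqrt n}+\min\Big\{1,\frac1{\varepsilon n}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $p=p(X)$. Proposition~\ref{lin} gives $n^{-1/q}\le16\,\mathcal P_X(n,\varepsilon)$, which settles the lower bound when $p=1$. For $p>1$, combining it with Theorem~\ref{lower} gives $33\,\mathcal P_X(n,\varepsilon)\ge c_0\min\{1,(\varepsilon n)^{1-p}\}$.

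For the upper bound, let $k$ be the largest integer with $0\le k<n/2$ and $4\tau k^{1/r}\le\varepsilon n$. For $\delta\le\varepsilon/2$, the rule of Theorem~\ref{upper} is $\varepsilon$-fitting, and its expected excess risk is at most $2\tau(k+1)^{1/r-1}+\delta$. By maximality, either $k+1\ge n/2$ or $k+1\ge\max\{1,(\varepsilon n/(4\tau))^r\}$. In both cases $2\tau(k+1)^{1/r-1}\le8\tau^2\rho_r(n,\varepsilon)$. Let $\delta\to0$.
\end{proof}

Since $r$ can be taken arbitrarily close to $p(X)$, the exponents always match. When the supremal type is attained, the bounds match up to a constant depending only on $X$. This includes $L_s[0,1]$ and $\ell_s$ for $1<s<\infty$, where $p(X)=\min\{2,s/(s-1)\}$.

\section{Regularization and Gradient Descent}\label{sec:alg}

Theorem~\ref{lower} turns any guarantee on the training error into a lower bound on the risk. We apply it to two standard methods. From now on $X$ is an infinite-dimensional Hilbert space, unless stated otherwise.

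For $\lambda>0$, let $w_n^\lambda$ be the unique minimizer of $F_n+\frac\lambda2\|\cdot\|^2$ over $B$. This rule is $(\lambda/2)$-fitting.

\begin{corollary}\label{tik}
For all $n\ge1$ and $\lambda>0$,
\[
\sup_{\text{problems}}\big(\E F(w_n^\lambda)-F^*\big)\asymp\min\Big\{1,\lambda+\frac1{\lambda n}\Big\}.
\]
\end{corollary}

\begin{proof}
The upper bound is the stability argument of Bousquet and Elisseeff (2002). If $w,w'$ are the minimizers for samples differing in one example, strong convexity gives $\lambda\|w-w'\|^2\le2\|w-w'\|/n$. Exchanging an example with an independent copy, we obtain
\[
\E F(w_n^\lambda)\le\E F_n(w_n^\lambda)+\frac2{\lambda n}\le F^*+\frac\lambda2+\frac2{\lambda n}.
\]
Theorem~\ref{main} gives the lower bound $c\min\{1,1/(\lambda n)\}$. Finally, let $e$ be a unit vector and consider the deterministic loss $-\frac12\min\{1,\lambda\}\langle e,\cdot\rangle$. Then $\|w_n^\lambda\|\le1/2$, and the excess risk is at least $\min\{1,\lambda\}/4$.
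\end{proof}

Projected gradient descent starts at $v_0=0$ and sets $v_{i+1}=\operatorname{Proj}_B(v_i-\eta g_i)$, where $g_i\in\partial F_n(v_i)$. Its output is $\bar v=T^{-1}\sum_{i=1}^Tv_i$. We use two published facts about its worst-case expected excess risk, the worst case being taken over problems and choices of subgradients. It is at most $C(\eta\sqrt T+1/(\eta T)+\eta T/n)$ (Bassily et al., 2020), and it is at least $c\min\{1,\eta\sqrt T+1/(\eta T)\}$ (Amir et al., 2021).

\begin{corollary}\label{gd}
For all $n$, $T$ and $\eta>0$, the worst-case expected excess risk of projected gradient descent is of order
\[
\min\Big\{1,\ \eta\sqrt T+\frac1{\eta T}+\frac{\eta T}n\Big\}.
\]
Moreover, if $\eta^2T\le1$, there is a problem of dimension $O(n^3\log(2n))$ on which, with probability at least $0.99$ and for every choice of subgradients,
\[
F(\bar v)-F^*\ge\frac{c_0}3\min\Big\{1,\frac{\eta T}n\Big\}-\frac2{\sqrt n}.
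\]
\end{corollary}

\begin{proof}
For $w\in B$ we have $\|v_{i+1}-w\|^2\le\|v_i-w\|^2-2\eta(F_n(v_i)-F_n(w))+\eta^2$. Summing over $1\le i\le T$ and using convexity gives
\[
\Delta_n(\bar v)\le\frac2{\eta T}+\frac\eta2 .
\]
If $\eta^2T\le1$, the method is thus $\varepsilon$-fitting with $\varepsilon=3/(\eta T)$. Theorem~\ref{lower}(b) gives the second assertion. Theorem~\ref{main} gives the lower bound $c\min\{1,\eta T/n\}$, which together with the two cited bounds proves the first. If $\eta^2T>1$, the bound of Amir et al.\ is already a constant.
\end{proof}

\section{Varying Sample Sizes}\label{sec:avg}

The problem of Section~\ref{sec:feat} is built for exactly $n$ examples. We now show that this feature is unavoidable. For a fixed problem, the movements of the regularized minimizer at successive sample sizes are controlled by one telescoping sum.

The argument strengthens, by strong convexity, the known fact that the expected empirical optimum increases with the sample size (Mak, Morton \& Wood, 1999).

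\begin{proposition}\label{avgup}
For every problem, every $n\ge1$ and every $\lambda>0$,
\[
\frac1n\sum_{m=n}^{2n-1}\big(\E F(w_m^\lambda)-F^*\big)\le\frac\lambda2+\frac1{\sqrt n}+\frac2{\lambda^{1/2}n^{3/4}} .
\]
\end{proposition}

\begin{proof}
Write $w_m=w_m^\lambda$, $G_m=F_m+\frac\lambda2\|\cdot\|^2$ and $\psi_m=\E G_m(w_m)$. Then $\psi_m\le F^*+\lambda/2$ for all $m$, while \eqref{value} gives $\psi_n\ge F^*-2/\sqrt n$.

The point $w_{m+1}$ is a symmetric function of $f_1,\dots,f_{m+1}$. Hence $\E f_i(w_{m+1})$ is the same for all $i\le m+1$. It follows that $\E G_m(w_{m+1})=\psi_{m+1}$ and $\E f_{m+1}(w_{m+1})\le\psi_{m+1}$. Since $w_m$ minimizes the strongly convex function $G_m$ on $B$,
\[
\frac\lambda2\,\E\|w_{m+1}-w_m\|^2\le\psi_{m+1}-\psi_m .
\]
Summing, we obtain
\begin{equation}\label{tele}
\sum_{m=n}^{2n-1}\E\|w_{m+1}-w_m\|^2\le1+\frac4{\lambda\sqrt n}.
\end{equation}
On the other hand,
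\[
\E F(w_m)=\E f_{m+1}(w_m)\le\psi_{m+1}+\E\|w_{m+1}-w_m\|\le F^*+\frac\lambda2+\E\|w_{m+1}-w_m\|.
\]
Average over $m$, and apply the Cauchy--Schwarz inequality and \eqref{tele}.
\end{proof}

\begin{proposition}\label{avglow}
For every $n\ge1$ and $\varepsilon>0$ there is a problem such that, for each $m\le2n$, every $\varepsilon$-fitting rule on $m$ examples satisfies
\[
\E F(\widehat w)-F^*\ge c\min\{1,\varepsilon^{-1/2}n^{-3/4}\}-\frac3{\sqrt n}.
\]
\end{proposition}

\begin{proof}
It suffices to work in a finite-dimensional Euclidean space, since the losses can then be composed with an orthogonal projection. Put $N=200n^2$ and $t=\min\{1,1/(120\varepsilon n^{3/2})\}$. Consider the unit vectors
\[
e_0=(1,0),\qquad e_1=(\sqrt{1-t},\sqrt t),\qquad e_\perp=(\sqrt t,-\sqrt{1-t}).
\]
For $J\subseteq[N]$ with $|J|\le2n$, let $a_J=\bigotimes_{z=1}^Ne_{\one[z\in J]}$ and
\[
\Psi(J)=\frac1{\sqrt3}\Big(a_J,\ \frac{\one_J}{\sqrt{2n}},\ \frac{|J|}{2n}\Big)\in(\R^2)^{\otimes N}\oplus\R^N\oplus\R .
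\]
These points lie in $B$. Let $D$ be their convex hull, and let $C_z$ be the convex hull of those with $z\in J$. For $w=(a,x,s)$ define
\[
\ell_z(w)=-x_z+\frac s{2\sqrt{2n}},\qquad h_z(w)=\frac23\dist(w,C_z)+\frac16\ell_z(w).
\]
Since $\|\ell_z\|\le2$, each $h_z$ is a loss. Let $z$ be uniform in $[N]$. Whenever $z\in J$ we have $h_z(\Psi(J))\le0$. Thus $\inf_BF_n\le0$ for every sample, and \eqref{value} gives $F^*\le2/\sqrt n$.

With probability at least $0.99$, the $m$ sampled points are distinct. Assume this, and call their set $S$. Since $m\le2n$,
\[
\bar\ell_S(\Psi(J))-\bar\ell_S(\Psi(S))
=\frac1{\sqrt{6n}}\Big(\frac{|S\setminus J|}m+\frac{|J\setminus S|-|S\setminus J|}{4n}\Big)
\ge\frac{|S\triangle J|}{10n^{3/2}} .
\]
Given $w\in B$, write its nearest point in $D$ as $u=\E_J\Psi(J)$. Comparison with $\Psi(S)$ yields
\begin{equation}\label{ham}
\Delta_m(w)\ge\frac23\|w-u\|-\frac13\|w-u\|+\frac{\E_J|S\triangle J|}{60n^{3/2}}\ge\frac{\E_J|S\triangle J|}{60n^{3/2}} .
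\end{equation}

For $z\notin S$, let $b_z$ be the unit vector obtained from $a_S$ by replacing its $z$-th factor by $e_\perp$. Then, with the convention $0^0=1$,
\[
\langle b_z,a_J\rangle=\sqrt t\,\one[z\notin J]\,(1-t)^{|S\triangle J|/2}.
\]
In particular, $(b_z,0,0)$ is orthogonal to $C_z$. For each $J$, a fraction at least $1-4n/N\ge0.98$ of all $z$ lies outside $S\cup J$. Also $(1-t)^{j/2}\ge1-tj$ for integers $j\ge0$. Therefore
\[
\frac1N\sum_z\dist(u,C_z)\ge\frac{0.98\sqrt t}{\sqrt3}\,\E_J(1-t)^{|S\triangle J|/2}\ge\frac{\sqrt t}2\big(1-t\,\E_J|S\triangle J|\big).
\]
As before, $\dist(w,C_z)\ge\frac12\dist(u,C_z)$. Moreover, $\|\bar\ell_{[N]}\|^2=1/N+1/(8n)\le1/n$. Combining these facts with \eqref{ham} and the bound on $F^*$, we get
\[
F(w)-F^*\ge\frac{\sqrt t}6\big(1-60\,t\,n^{3/2}\Delta_m(w)\big)-\frac3{\sqrt n}.
\]
For an $\varepsilon$-fitting rule, the conditional expectation of the right side given the sample is at least $\sqrt t/12-3/\sqrt n$. On the remaining samples the excess risk is nonnegative, and the result follows.
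\end{proof}

Define $\overline{\mathcal P}(n,\varepsilon)$ in the same way as the price of fitting, except that the learner chooses an $\varepsilon$-fitting rule for each $m\in\{n,\dots,2n-1\}$, and the expected excess risk is averaged over $m$ before the supremum over problems is taken.

\begin{theorem}[Averaged price of fitting]\label{avg}
For all $n\ge1$ and $\varepsilon,\lambda>0$,
\[
\overline{\mathcal P}(n,\varepsilon)\asymp n^{-1/2}+\min\{1,\varepsilon^{-1/2}n^{-3/4}\},
\]
and
\[
\sup_{\text{problems}}\frac1n\sum_{m=n}^{2n-1}\big(\E F(w_m^\lambda)-F^*\big)\asymp\min\{1,\lambda+\lambda^{-1/2}n^{-3/4}\}.
\]
\end{theorem}

\begin{proof}
Both upper bounds follow from Proposition~\ref{avgup} and the trivial bound $2$. For the first, take $\lambda=\min\{\varepsilon,n^{-1/2}\}$. For the second, note that $n^{-1/2}\le\max\{\lambda,\lambda^{-1/2}n^{-3/4}\}$.

Proposition~\ref{lin}, applied with $2n$, gives $\overline{\mathcal P}(n,\varepsilon)\ge c/\sqrt n$. This absorbs the negative term in Proposition~\ref{avglow} and proves the first lower bound. The second follows by taking $\varepsilon=\lambda/2$ and using the deterministic loss from the proof of Corollary~\ref{tik}.
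\end{proof}

\section{Illustrative Example: A Peak in the Learning Curve}\label{sec:ex}

To see the two results on a single problem, let $n$ be even and take $p=2$ and $K=1$ in Section~\ref{sec:feat}. Then $d\mu(t)=dt/(2\sqrt t)$, and the inner products of the features are
\[
\langle\Phi(S),\Phi(J)\rangle=\int(1-t)^j\,d\mu(t)=\prod_{i=1}^j\frac{2i}{2i+1},\qquad j=|S\setminus J|.
\]
Replacing one example moves the feature vector by $\sqrt{2/3}$, although the correlations decay only like $j^{-1/2}$.

Fix $\lambda=1/(12n)$. With probability at least $0.99$ we have $nF_n(w_n^\lambda)\le1/24$, and \eqref{key} gives
\[
F(w_n^\lambda)-F^*\ge\frac1{72}-\frac2{\sqrt n}.
\]
For the same problem and the same $\lambda$, Proposition~\ref{avgup} bounds the average expected excess risk by $14n^{-1/4}$ over $n/2\le m<n$, and by $8n^{-1/4}$ over $n\le m<2n$. For large $n$, the learning curve therefore has a peak of constant height at $m=n$, and is close to zero at most sample sizes on either side.

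\section{Learning-Theoretic Implications}\label{sec:ins}

The first implication is that the terms $1/(\lambda n)$ and $\eta T/n$ are not peculiar to two algorithms. For $1/n\le\varepsilon\le1/\sqrt n$, every $\varepsilon$-fitting rule in a Hilbert space satisfies
\[
\varepsilon\times(\text{worst-case excess risk})\ge c/n .
\]
No implicit bias can avoid this, because Theorem~\ref{lower} concerns every point of the approximate solution set. In this range Tikhonov regularization is optimal at each level of training accuracy.

The second implication concerns the order of quantifiers. If the problem may depend on the exact sample size, a vanishing penalty guarantees learning precisely when $\lambda n\to\infty$. If the learner first discards a uniformly random number of examples, up to half of them, then $\lambda n^{3/2}\to\infty$ is necessary and sufficient. Both ends of the previous gap are thus exact thresholds, for two different questions.

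\section{Conclusions}\label{sec:conc}

We have determined the excess risk forced by accurate training in stochastic convex optimization. In Hilbert spaces the answer agrees with the stability bound, which completes the dimension-free worst-case analysis of Tikhonov regularization and projected gradient descent. In general Banach spaces its exponents are governed by the type of the dual. Averaging over the sample size leads to a different rate, which we also determined in the Hilbert case.

Several questions remain. We do not know the smallest dimension in which accuracy of order $1/n$ can force a constant excess risk. We also do not know the price of fitting for losses with bounded smoothness, or whether gradient descent satisfies an analogue of Proposition~\ref{avgup}.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Amir, I., Koren, T., \& Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). \emph{Conference on Learning Theory}.

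Bassily, R., Feldman, V., Guzm\'an, C., \& Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. \emph{Advances in Neural Information Processing Systems}.

Bousquet, O., \& Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research, 2}, 499--526.

Breiman, L. (1996). Bagging predictors. \emph{Machine Learning, 24}, 123--140.

Burla, T., \& Livni, R. (2026). All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.

Carmon, D., Livni, R., \& Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. \emph{Artificial Intelligence and Statistics}.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{Advances in Neural Information Processing Systems}.

Ivanisvili, P., van Handel, R., \& Volberg, A. (2020). Rademacher type and Enflo type coincide. \emph{Annals of Mathematics, 192}, 665--678.

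Johnson, W. B., \& Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics, 26}, 189--206.

Livni, R. (2024). The sample complexity of gradient descent in stochastic convex optimization. \emph{Advances in Neural Information Processing Systems}.

Mak, W.-K., Morton, D. P., \& Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Operations Research Letters, 24}, 47--56.

Maurey, B., \& Pisier, G. (1976). S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Mathematica, 58}, 45--90.

Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. Preprint.

Nemirovski, A. S., \& Yudin, D. B. (1983). \emph{Problem complexity and method efficiency in optimization}. Wiley.

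Schliserman, M., Sherman, U., \& Koren, T. (2025). The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. \emph{Algorithmic Learning Theory}.

Shalev-Shwartz, S., Shamir, O., Srebro, N., \& Sridharan, K. (2010). Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research, 11}, 2635--2670.

Soloff, J. A., Barber, R. F., \& Willett, R. (2024). Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research, 25}.

Srebro, N., Sridharan, K., \& Tewari, A. (2011). On the universality of online mirror descent. \emph{Advances in Neural Information Processing Systems}. arXiv:1107.4080.

Zhang, P., Teng, J., \& Zhang, J. (2023). Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. Preprint.

\endgroup
\end{document}
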